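# Sharp Limits of Pre-Planned Gating for Dead-Time–Constrained Single-Photon Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a data-independent gating schedule can improve on free-running acquisition when the delay of a periodic signal is unknown. Jorgensen and Johnson proved that it cannot improve at all when the *pile-up* $\rho$, the expected photon count in a dead-time window, is at most $\log2$. We show that, for every $\rho$, the supremum of the improvement factor in asymptotic estimation error is exactly $\max\{1,e^\rho/2\}$. Splitting $\rho$ into a flat background $\beta$ and a signal $\mu$, we then prove that free-running is optimal on a strictly larger, unbounded region, which includes $e^\mu-1\le e^{-3\beta}$. For large $\beta$ and $\mu\le\beta^{-8}$, the largest improvement factor is of order $1+\beta/\log(1/\mu)$. The lower bound comes from a schedule that stores the unknown delay in the detector's own dead time.

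**Key words.** single-photon detection, dead time, gating, free-running acquisition, Fisher information

## 1. Introduction

A single-photon detector is blind for a fixed *dead time* after each detection. In lidar, an uninformative photon can therefore hide the return pulse that follows it. *Gating* closes the detector at chosen times to prevent this, whereas *free-running* acquisition never closes it. A gate is easy to place if the delay of the pulse is known. If every delay is possible and the gates must be planned in advance, a closure that protects one delay discards the signal of another.

Jorgensen and Johnson [1, Theorem 4.5] resolved this tradeoff at low flux: in a shift-symmetric model, free-running is optimal among pre-planned schedules whenever $\rho\le\log2$. Beyond that threshold, their bound on the gain in terms of pile-up is the factor $e^\rho$, which applies to all causal rules [1, Theorem 4.1]. Both results count ambient light and signal alike.

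In this paper, we strengthen the optimality theorem in three ways.

- **Every pile-up.** Pre-planned gating gains at most a factor $\max\{1,e^\rho/2\}$, and this is sharp for every $\rho$ (Corollary 3.2).
- **A larger optimality region.** Free-running is optimal under a weaker condition that permits arbitrarily large background (Corollary 3.3).
- **The order of the gain at strong background.** For weak signals, the exponential bound can be replaced by $6+8\beta/\log(1/\mu)$, which is sharp up to a constant factor (Theorem 4.1).

In more technical terms, we use couplings to control how much the detector's availability can depend on the delay. A two-copy coupling gives one inequality containing the first two results (Section 3). A coupling of all initial states, together with a matching construction, gives the third (Section 4).

### 1.1. Related work

Rapp et al. [3] describe free-running detection times by a Markov chain, and Kitichotkul et al. [5] compare free-running with synchronous lidar. Gupta et al. [4] use shifted gates to average out ambient pile-up, and Po et al. [6] choose gates from past data. The information criterion used here is justified by the efficiency theory of [2].

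The closest work is [1]. We take from it the model, the averaging over cyclic shifts (Lemma A.1), a positivity property of the dead-time matrix (Lemma A.2), and the two-bin example, to which we apply a different schedule. Running all initial states with common randomness is a standard device [9]. Our construction in Section 4 borrows an idea from finite-memory hypothesis testing: change state only after a rare run of successes [7, 8].

### 1.2. Notation

Phases are indexed by $\mathbb Z_K$. Vector inequalities hold componentwise, $\preceq$ is the Loewner order, and $x^\pm=\max\{\pm x,0\}$. We set $\operatorname{tr}(X^{-1})=+\infty$ for singular $X\succeq0$.

## 2. Pre-planned gating with unknown delay

### 2.1. Modeling the detector

Photon indicators $Z_t\sim\mathrm{Ber}(p_t)$ are independent, with $p_t=1-e^{-\lambda_t}$ and $K$-periodic $\lambda_t\ge0$. The dead time is $D\ge1$ bins. Given planned gates $H_t\in\{0,1\}$, the availability, actual gate and detection are
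$$
C_t=\mathbb 1\{R_t=0\},\qquad G_t=C_tH_t,\qquad Y_t=G_tZ_t .
$$
The counter starts at $R_0=0$. It obeys $R_{t+1}=D$ if $Y_t=1$, and $R_{t+1}=(R_t-1)^+$ otherwise.

A *pre-planned schedule* $\mathsf Q$ is a parameter-independent law for $(H_t)$, independent of the photons, under which the length-$K$ period vectors are stationary and ergodic. Free-running, $\mathsf Q^{\rm fr}$, has $H_t\equiv1$.

We use two facts from [1, Lemmas B.1 and A.2]. First, the fraction of periods in which $G_t=1$ at phase $r$ converges almost surely to a constant $\gamma_r(\mathsf Q;p)$. Second, the matrix
$$
(Ax)_r=x_r+\sum_{u=1}^Dp_{r-u}x_{r-u}
$$
is nonsingular, and the free-running frequencies satisfy
$$
\gamma^{\rm fr}=A^{-1}\mathbf 1,\qquad \gamma_r^{\rm fr}\ge\prod_{u=1}^D(1-p_{r-u}).\tag{2.1}
$$

### 2.2. Estimation objectives

Let $\Delta$ be the bin width. A *delay model* assigns to each $\tau\in[0,K\Delta)$ probabilities $p_r(\tau)$ and information matrices $J_r(\tau)\succeq0$ with $\sum_rJ_r(\tau)\succ0$. It is required to be shift-symmetric:
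$$
p_r(\omega+j\Delta)=p_{r-j}(\omega),\qquad J_r(\omega+j\Delta)=J_{r-j}(\omega),\qquad \omega\in[0,\Delta).
$$
The information rate is $\mathcal I_\tau(\mathsf Q)=K^{-1}\sum_r\gamma_r(\mathsf Q;p(\tau))J_r(\tau)$. For a bounded prior density $\pi$, the losses are
$$
\mathcal R_{\rm avg}(\mathsf Q;\pi)=\int\operatorname{tr}\big(\mathcal I_\tau(\mathsf Q)^{-1}\big)\pi(\tau)\,d\tau,\qquad
\mathcal R_{\rm wc}(\mathsf Q)=\sup_\tau\operatorname{tr}\big(\mathcal I_\tau(\mathsf Q)^{-1}\big).
$$
We write $\chi=\operatorname{ess\,inf}\pi/\operatorname{ess\,sup}\pi\in[0,1]$.

**Definition 2.1.** A delay model has *levels* $(\mu,\beta)$ if, with $b=\beta/D\ge0$,
$$
\lambda_r(\tau)\ge b,\qquad \sum_{u=1}^D\big(\lambda_{r-u}(\tau)-b\big)\le\mu\qquad\text{for all }r,\tau .
$$
We put $\rho=\mu+\beta$.

Every model with pile-up at most $\rho$ has levels $(\rho,0)$. The lidar model $\lambda_r=af_r(\tau)+b$, with a normalized pulse $f$ and $D\le K$, has levels $(a,Db)$.

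## 3. How much can pre-planned gating gain?

### 3.1. A bound for every pile-up

Put $S=e^\mu-1$ and $B=e^\beta$, and define
$$
\vartheta=\frac{1+SB}{(1+S)(1+SB^2)},\qquad \Lambda=(1-\chi\vartheta)e^\rho-1 .\tag{3.1}
$$
Changing the delay cannot multiply the probability that the detector is available by less than $\vartheta$ (Lemma A.3). We have $e^{-\rho}\le\vartheta\le1$, and the first inequality is strict exactly when $\beta>0$.

**Theorem 3.1.** *Consider a delay model with levels $(\mu,\beta)$, and let*
$$
\Gamma=\begin{cases}1,&\Lambda\le0,\\[2pt] \dfrac{\chi+\Lambda}{\chi+\Lambda e^{-\rho}},&\Lambda>0.\end{cases}
$$
*Every pre-planned schedule satisfies*
$$
\mathcal R_{\rm avg}(\mathsf Q^{\rm fr};\pi)\le\Gamma\,\mathcal R_{\rm avg}(\mathsf Q;\pi).
$$
*The same inequality holds for $\mathcal R_{\rm wc}$, with $\Gamma$ evaluated at $\chi=1$.*

The proofs for this section are in Appendix A. Taking $\beta=0$ gives a bound in terms of pile-up alone.

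**Corollary 3.2.** *If the pile-up is at most $\rho$, then*
$$
\frac{\mathcal R_{\rm avg}(\mathsf Q^{\rm fr};\pi)}{\mathcal R_{\rm avg}(\mathsf Q;\pi)}\le\max\Big\{1,\frac{e^\rho}{1+\chi}\Big\},\qquad
\frac{\mathcal R_{\rm wc}(\mathsf Q^{\rm fr})}{\mathcal R_{\rm wc}(\mathsf Q)}\le\max\Big\{1,\frac{e^\rho}2\Big\}.
$$
*For the uniform prior and for the worst-case loss, the constant is sharp over delay models at every $\rho$.*

Theorem 4.5 of [1] is the case in which these maxima equal one. Above $\log2$, the sharp bound on the relative regret of free-running is $1-2e^{-\rho}$.

### 3.2. Optimality beyond the threshold $\log2$

**Corollary 3.3.** *Free-running minimizes $\mathcal R_{\rm avg}(\cdot;\pi)$ if $1-e^{-\rho}\le\chi\vartheta$. In particular, it minimizes the uniform-average and worst-case losses if*
$$
S^2B^3+SB(B-1)^2\le1 .\tag{3.2}
$$
*This holds whenever $e^\mu-1\le e^{-3\beta}$.*

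The condition in [1] is obtained by replacing $\vartheta$ with $e^{-\rho}$. The table shows the largest signal level admitted by each criterion for $\chi=1$, rounded down.

| Background $\beta$ | $0$ | $0.25$ | $0.5$ | $\log2$ | $1$ | $1.5$ |
|---|---|---|---|---|---|---|
| $\rho\le\log2$ | 0.693 | 0.443 | 0.193 | 0 | none | none |
| (3.2) | 0.693 | 0.508 | 0.337 | 0.223 | 0.095 | 0.017 |

For a given model, the information matrices can be used as well. At an offset $\omega$, put
$$
f(\gamma)=\operatorname{tr}\Big[\Big(K^{-1}\sum_r\gamma_rJ_r(\omega)\Big)^{-1}\Big],\qquad \nu=-A^{-\top}\nabla f(\gamma^{\rm fr}).
$$
Optimality among all causal rules requires $\nu\ge0$ [1, Proposition 4.4]. Among pre-planned schedules, some negative entries are allowed.

**Proposition 3.4.** *If $\sum_r\nu_r^-\le\chi\vartheta\sum_r\nu_r^+$ at every offset, then free-running minimizes $\mathcal R_{\rm avg}(\cdot;\pi)$. The condition with $\chi=1$ suffices for $\mathcal R_{\rm wc}$.*

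## 4. Pre-planned gating under strong background

### 4.1. The order of the gain

Let $\mathcal G(\mu,\beta)$ be the supremum of $\mathcal R_{\rm avg}(\mathsf Q^{\rm fr};\pi)/\mathcal R_{\rm avg}(\mathsf Q;\pi)$ for uniform $\pi$. The supremum runs over all pre-planned schedules and all delay models with levels $(\mu,\beta)$ and per-bin background $b\le1$.

**Theorem 4.1.** *For all sufficiently large $\beta$ and all $0<\mu\le\beta^{-8}$,*
$$
\max\Big\{1,\frac{\beta}{4000\log(1/\mu)}\Big\}\le\mathcal G(\mu,\beta)\le6+\frac{8\beta}{\log(1/\mu)} .
$$
*The same bounds hold for the worst-case loss.*

The proofs for this section are in Appendix B. Since $\mathcal G$ is nondecreasing in $\mu$, Theorem 4.1 and Corollary 3.3 locate the end of the optimality region on an exponential scale.

**Corollary 4.2.** *For large $\beta$, the critical signal $\mu_c(\beta)=\sup\{\mu:\mathcal G(\mu,\beta)=1\}$ satisfies*
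$$
\log(1+e^{-3\beta})\le\mu_c(\beta)\le e^{-\beta/4000}.
$$

The exponential decay of the signal allowed by (3.2) is therefore necessary.

### 4.2. A schedule that locks onto the return

Fix positive integers $n,\ell,N$, and set
$$
M=6n+4,\qquad K=M\ell,\qquad D=K-2\ell-1,\qquad T=n(1+5N\ell).
$$
A *round* consists of $K$ consecutive bins, divided into *cells* $0,\dots,M-1$ of $\ell$ bins each. Bins not mentioned below are closed.

**Algorithm 4.1 (one epoch).**

1. Draw $V$ uniformly from $\{0,\dots,K-1\}$ and stay closed for $K+V$ bins.
2. *Search.* Run stages $j=1,\dots,n$. In every round of stage $j$, open cells $6i-3$ for $1\le i<j$, in addition to those listed next. Begin with one round that opens cell $6j$. Then, for each bin $z$ of cell $6j$, repeat this five-round *trial* $N$ times:
   - rounds 1 and 2: cell $6j-3$, the single bin $z$, and cell $6j+3$;
   - round 3: cells $6j-1$ and $6j+2$;
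   - round 4: cells $6j-2$ and $6j+1$;
   - round 5: cells $6j-3$ and $6j$.
3. *Hold.* For $T$ rounds, open cells $6,12,\dots,6n$.
4. Stay closed for $K-V$ bins.

An epoch lasts $2T+2$ periods. Concatenating independent epochs, with the origin at a uniformly chosen period of an epoch, gives a stationary ergodic schedule $\mathsf Q^{\rm lock}$.

Two successive photons at the tested bin divert the detector to cell $6j-3$. Its dead time then hides the later stages of the search, and during the hold it samples cell $6j$.

**Theorem 4.3.** *Fix an integer $m\ge1$. Let $\beta$ be sufficiently large, depending on $m$, and let $e^{-\beta/60}\le a\le\beta^{-8}$. There are $n,\ell,N$, with $b=\beta/D\le1$, having the following property. Suppose $\lambda_r=b+s_r$, where $s\ge0$ has sum $a$ and is supported in any $m$ consecutive phases. Then at each of those phases*
$$
\gamma_r(\mathsf Q^{\rm lock};p)\ge\frac1{3360\log(1/a)},\qquad\gamma^{\rm fr}_r\le\frac{1.1}\beta .
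$$

**Remark 4.4.** When the background is known, all information about the strength and delay of such a pulse lies in these phases. No rule has frequencies above one. For $a=\beta^{-8}$, the pre-planned schedule is thus within a factor $O(\log\beta)$ of an oracle that knows the delay, at every delay.

**Remark 4.5.** Theorems 3.1, 4.1 and 4.3 compare information matrices in the Loewner order. Their consequences also hold for weighted losses $\operatorname{tr}(W\mathcal I^{-1})$ with nonzero $W\succeq0$, including range variance.

## 5. Discussion

Corollary 3.2 settles the comparison of pre-planned gating with free-running in terms of pile-up alone, for the uniform-average and worst-case losses. Corollary 3.3 and Proposition 3.4 give explicit optimality tests in the presence of ambient light.

Section 4 is asymptotic, and its constants are not optimized. The locking schedule needs very fine bins and a background far beyond practical values, so it marks a limit on possible optimality theorems and is not a hardware proposal. We have not determined the exact exponent of $\mu_c$, the order of $\mathcal G$ for fixed $\mu$ as $\beta\to\infty$, or the sharp gain for nonuniform priors.

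## Appendix A. Proofs for the general bound

Fix an offset $\omega$, and write $p=p(\omega)$ and $p^{(j)}_r=p_{r-j}$. The symbols $A$ and $\gamma^{\rm fr}$ refer to $p$. For a probability vector $w$ on $\mathbb Z_K$, define
$$
\bar\gamma_r=\sum_kw_{k-r}\,\gamma_k(\mathsf Q;p^{(k-r)}).
$$

### A.1. Shift averaging and positivity

The next two lemmas come from the argument in [1, Appendix B.3]. We include proofs for completeness.

**Lemma A.1.** *Suppose $\bar\gamma\le c\gamma^{\rm fr}$ for every $\omega$ and every $w$ with $\min w\ge\chi\max w$. Then $\mathcal R_{\rm avg}(\mathsf Q^{\rm fr};\pi)\le c\,\mathcal R_{\rm avg}(\mathsf Q;\pi)$. For $\mathcal R_{\rm wc}$, uniform $w$ suffices.*

*Proof.* With $F_j=\mathcal I_{\omega+j\Delta}(\mathsf Q)$,
$$
\sum_jw_jF_j=K^{-1}\sum_r\bar\gamma_rJ_r(\omega)\preceq c\,\mathcal I_\omega(\mathsf Q^{\rm fr}).
$$
The map $X\mapsto\operatorname{tr}(X^{-1})$ is convex and decreasing, so
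$$
\sum_jw_j\operatorname{tr}(F_j^{-1})\ge f(\bar\gamma)\ge c^{-1}f(\gamma^{\rm fr}).\tag{A.1}
$$
Free-running has the same information at all delays $\omega+j\Delta$. For the average loss, take $w_j\propto\pi(\omega+j\Delta)$ and integrate against $\sum_j\pi(\omega+j\Delta)\,d\omega$. For the worst case, take uniform $w$ and the supremum over $\omega$. ∎

**Lemma A.2.** *If $0\le z\le c\mathbf 1$, then $A^{-1}z\le ce^\rho\gamma^{\rm fr}$.*

*Proof.* By scaling, take $c=e^{-\rho}$. Put $x(v)=A^{-1}(\mathbf 1-vz)$. We must show $x(1)\ge0$.

Suppose $x=x(v)\ge0$ for some $v\in[0,1)$. Fix $r$, and put
$$
y_i=1-\sum_{k=0}^{i-1}p_{r-D+k}x_{r-D+k},\qquad0\le i\le D.
$$
Since $Ax\le\mathbf 1$, we have $x_{r-D+i}\le y_i$, and hence $y_{i+1}\ge(1-p_{r-D+i})y_i$. Thus $y_D\ge e^{-\rho}$ and $x_r=y_D-vz_r>0$. As $x(0)>0$, continuity shows that no coordinate reaches zero before $v=1$. ∎

### A.2. Dependence of availability on the delay

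Write each photon indicator as the maximum of independent background and signal indicators, of intensities $b$ and $\lambda_t-b$.

**Lemma A.3.** *Fix a deterministic plan $h$ and a time $t$. If $P$ and $P'$ correspond to two intensities with levels $(\mu,\beta)$, then*
$$
P(C_t=1)\ge\vartheta\,P'(C_t=1).
$$

*Proof.* Extend the photons to negative times, where we set $h=0$ and both counters to zero. Give the two detectors the same background photons. Divide the times before $t-D$ into blocks of $D$ bins, going backward.

Each signal is absent from a given block with probability at least $e^{-\mu}$. We can therefore couple the signals so that both are absent from every *clean* block, where blocks are clean with probability exactly $e^{-\mu}$, independently of each other and of the background.

A clean block with no background photon resets both counters to zero. Any clean block preserves equality of the counters. The counters $R,R'$ at time $t-D$ thus satisfy
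$$
\Pr(R=R')\ge\sum_{i\ge0}\big[e^{-\mu}(1-e^{-\beta})\big]^ie^{-\mu-\beta}=\frac1{1+SB}.
$$

Given $R=i$, the detector is available at $t$ exactly when no photon arrives in an open bin of $[t-D+i,t)$. Put
$$
\varphi(i)=\exp\Big(-b\sum_{u=t-D+i}^{t-1}h_u\Big)\in[B^{-1},1].
$$
Then $P(C_t=1)\ge e^{-\mu}\mathbb E\varphi(R)$, whereas
$$
P'(C_t=1)\le\mathbb E\varphi(R')\le\mathbb E\varphi(R)+(1-B^{-1})\frac{SB}{1+SB}\le\frac{1+SB^2}{1+SB}\,\mathbb E\varphi(R).
$$
The last step uses $\mathbb E\varphi(R)\ge B^{-1}$. Combining the two bounds proves the lemma. ∎

### A.3. Proof of Theorem 3.1

Let $\eta_k(p)$ be the limiting average of $\Pr(C_t=1,H_t=0)$ over times $t\equiv k\pmod K$. We have $C_t=1-\sum_{u=1}^DY_{t-u}$ and $\mathbb EY_t=p_t\mathbb EG_t$. Hence this limit exists and $A\gamma+\eta=\mathbf 1$.

Take $w$ with $\min w\ge\chi\max w$, and define
$$
\bar\eta_r=\sum_kw_{k-r}\,\eta_k(p^{(k-r)}),\qquad\eta_*=\max_r\bar\eta_r .
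$$
Averaging the shifted balance equations gives $A\bar\gamma+\bar\eta=\mathbf 1$.

Condition on the plan and apply Lemma A.3. This gives $\eta_k(p^{(j)})\ge\vartheta\eta_k(p^{(j')})$ for all $j,j'$. Since also $w_j\ge\chi w_{j'}$,
$$
\chi\vartheta\,\eta_*\le\bar\eta_r\le\eta_* .\tag{A.2}
$$
Lemma A.2, applied to $z=\eta_*\mathbf 1-\bar\eta$, now yields
$$
\bar\gamma=(1-\eta_*)\gamma^{\rm fr}+A^{-1}z\le(1+\Lambda\eta_*)\gamma^{\rm fr}.\tag{A.3}
$$
If $\Lambda\le0$, Lemma A.1 finishes the proof.

If $\Lambda>0$, we also use the fact that a closed bin is lost under every shift. For all $r,r'$,
$$
1-\bar\gamma_r\ge\sum_kw_{k-r}\Pr(H_k=0)\ge\chi\sum_kw_{k-r'}\Pr(H_k=0)\ge\chi\bar\eta_{r'} .
$$
By (2.1), $\gamma^{\rm fr}\ge e^{-\rho}\mathbf 1$, so
$$
\bar\gamma\le e^\rho(1-\chi\eta_*)\gamma^{\rm fr}.\tag{A.4}
$$
Averaging (A.3) and (A.4) with weights proportional to $\chi$ and $\Lambda e^{-\rho}$ eliminates $\eta_*$ and gives $\bar\gamma\le\Gamma\gamma^{\rm fr}$. Apply Lemma A.1. ∎

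### A.4. Proof of Corollary 3.2

At levels $(\rho,0)$ we have $\vartheta=e^{-\rho}$ and $\Lambda=e^\rho-1-\chi$. Substitution gives $\Gamma=\max\{1,e^\rho/(1+\chi)\}$.

For sharpness, take $K=2$, $D=1$, $p(\omega)=(1-e^{-\rho},0)$, and scalar information $J(\omega)=(0,1)$. Free-running samples the informative phase with frequency $e^{-\rho}$.

Let the plan alternate between $L$ periods of $(1,0)$ and $L$ periods of $(0,1)$, with a uniformly random starting period. Under either shift, in at least $L-1$ of every $2L$ periods the informative bin is open and its predecessor is closed. Both loss ratios are therefore at least $e^\rho(L-1)/(2L)$, which tends to $e^\rho/2$. Free-running itself gives the ratio one. ∎

### A.5. Proofs of Corollary 3.3 and Proposition 3.4

The condition $\Lambda\le0$ is $1-e^{-\rho}\le\chi\vartheta$. For $\chi=1$ it reads
$$
(B+SB-1)(1+SB^2)\le B(1+SB),
$$
which expands to (3.2). If $S\le B^{-3}$, the left side of (3.2) is at most $B^{-3}+(1-B^{-1})^2\le1$. This proves the corollary.

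For the proposition, use $\gamma^{\rm fr}-\bar\gamma=A^{-1}\bar\eta$, convexity, and (A.2):
$$
f(\bar\gamma)-f(\gamma^{\rm fr})\ge\nu^\top\bar\eta\ge\eta_*\Big(\chi\vartheta\sum_r\nu_r^+-\sum_r\nu_r^-\Big)\ge0 .
$$
This gives (A.1) with $c=1$, and we conclude as in Lemma A.1. ∎

## Appendix B. Proofs for strong background

Throughout, $\beta\ge2$, $b\le1$, and $0<\mu\le\beta^{-8}$. Put $q=1-e^{-b}$, so that $\beta/2\le qD\le\beta$.

### B.1. Free-running frequencies

**Lemma B.1.** *At every phase, $\big|\gamma_r^{\rm fr}-(1+qD)^{-1}\big|\le202\beta^{-2}$.*

*Proof.* First drive two free-running detectors by the same background photons $Z_t\sim\mathrm{Ber}(q)$, with no signal, from counters $R_0\le R'_0$. The next detection time is monotone in the recovery time. By induction, their detection times interlace: $d_i\le d_i'\le d_{i+1}$. The numbers $n_t,n'_t$ of detections before $t$ therefore differ by at most one. Consequently
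$$
X_t=(D+q^{-1})(n_t-n_t')-(R_t-R_0)+(R'_t-R'_0)
$$
satisfies $|X_t|\le3D+q^{-1}$.

Checking dead and available bins separately gives
$$
X_{t+1}-X_t=(C_t-C'_t)(Z_t/q-1).
$$
So $X$ is a martingale, with conditional increment variance at least $(C_t-C_t')^2/(eq)$.

Let $\sigma$ be the first time both detectors are available. They agree from then on. Before $\sigma$ we have $(C_t-C'_t)^2\ge C_t$, so
$$
\mathbb E\sum_{t<\sigma}C_t\le eq(3D+q^{-1})^2\le32e\beta D .
$$
The first detector has at most $D+Dn_\sigma$ dead bins before $\sigma$, and $\mathbb En_\sigma=q\,\mathbb E\sum_{t<\sigma}C_t$. Hence
$$
\mathbb E\sigma\le D+(1+qD)\,32e\beta D\le200\beta^2D .
$$

Now consider the actual detector at time $t\ge nD$. Start two background-only copies at $t-nD$, one from the actual counter and one from the stationary law. The stationary copy is available with probability $(1+qD)^{-1}$. All three detectors agree at $t$ unless a signal photon arrives in between or the copies fail to meet. These events have total probability at most $n\mu+200\beta^2/n$. Take $n=\lceil\beta^4\rceil$ and average over $t\equiv r$. ∎

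### B.2. Proof of the upper bound in Theorem 4.1

Fix a deterministic plan $h$ and integers $k,n\ge1$. Consider $n+2$ consecutive blocks of $D$ bins, numbered $-1,0,\dots,n$. At the start of block $-1$, launch one copy of the detector from each counter value. Drive all copies by $h$ and the background photons alone. Let $N_i$ be the number of distinct counters at the start of block $i$. This sequence is nonincreasing.

Each nonzero counter at the start of block $0$ identifies a photon in block $-1$. Thus $\mathbb EN_0\le1+\beta$.

If $N_i>k$, two counters differ by at most $D/k$. They merge during block $i$ if no background photon arrives between their recovery times. This has conditional probability at least $e^{-\beta/k}$. Therefore
$$
\beta\ge\mathbb E(N_0-N_n)\ge e^{-\beta/k}\sum_{i=0}^{n-1}\Pr(N_i>k)\ge ne^{-\beta/k}\Pr(N_n>k).
$$

Let $U_t$ indicate that some copy is available at $t$. Each copy detects at most once in block $n$. Conditionally on the history before this block, $q\sum_th_tU_t$ has the same expectation as the number of bins in the block at which some copy detects. That number is at most $N_n$. Using $U_t\le1$ on the event $N_n>k$, we obtain
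$$
\frac1D\sum_{t\in\text{block }n}h_t\,\mathbb EU_t\le\frac k{qD}+\frac{\beta e^{\beta/k}}n .
$$

If no signal photon arrives in the $n+2$ blocks, the actual detector coincides with one of the copies. Under *every* shift, it follows that
$$
\Pr(C_t=1\mid H=h)\le\mathbb EU_t+(n+2)\mu,\qquad t\in\text{block }n.
$$
For uniform $w$, the frequency $\bar\gamma_r$ is the limiting time average of $\mathbb EG_t$, with the term at time $t$ computed under shift $t-r$. Partition time into blocks, apply the last two bounds to all but the first $n+1$ of them, and average over $h$:
$$
\bar\gamma_r\le\frac k{qD}+\frac{\beta e^{\beta/k}}n+(n+2)\mu .
$$

Choose $k=\lceil4\beta/\log(1/\mu)\rceil$ and $n=\lceil\mu^{-1/2}\rceil$. The last two terms are at most $\beta\mu^{1/4}$ and $4\mu^{1/2}$, and each of these is at most $1/\beta$. Hence $\bar\gamma_r\le(k+2)/(qD)$.

For large $\beta$, Lemma B.1 gives $\gamma_r^{\rm fr}\ge1/(2qD)$. Lemma A.1 then applies with
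$$
c=2(k+2)\le6+8\beta/\log(1/\mu).\qquad∎
$$

### B.3. Proof of Theorem 4.3

*Parameters.* Put $\zeta=\log(1/a)$, so that $\beta/(6\zeta)\ge10$. Let $M=6n+4$ be the largest integer of this form not exceeding $\beta/(6\zeta)$, and take
$$
\ell=\lceil a^{-3}\rceil,\qquad N=\lceil8m^2a^{-2}\rceil .
$$
Then $10\le M\le\beta$, $M\ge\beta/(9.6\zeta)$, and $0.7K\le D<K$. It follows that
$$
6\zeta\le b\ell\le14\zeta,\qquad b\le\beta a^3,\qquad T\le MN\ell\le18m^2Ma^{-5}.\tag{B.1}
$$
The intensity has levels $(a,\beta)$. Since $b\to0$ as $\beta\to\infty$, Lemma B.1 gives $\gamma^{\rm fr}_r\le1.1/\beta$ for large $\beta$.

*A good event.* Call the $m$ given phases the *return*. Because $V$ is uniform, the first bin of the return has a uniform position within the rounds of an epoch. Condition on its lying at offset $u\in\{0,\dots,\ell-m\}$ of cell $6j_*$, where $1\le j_*\le n$. Each pair $(j_*,u)$ has probability $1/K$.

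Say that a trial at $z$ *succeeds* if a photon is incident at $z$ in both of its first two rounds. Consider three conditions.

1. Every fully open cell in every round of the epoch receives a photon. By (B.1), this fails with probability at most $2TMa^6\le36m^2\beta^2a$.
2. No trial outside the return succeeds. This fails with probability at most $KNb^2\le N\beta^2/(0.49K)\le2m^2\beta^2a$.
3. Some trial inside the return succeeds. One bin has photon probability at least $1-e^{-a/m}\ge a/(2m)$, so this fails with probability at most $e^{-Na^2/(4m^2)}\le e^{-2}$.

Since $a\le\beta^{-8}$, all three hold with probability at least $1/2$ for large $\beta$.

*The trajectory on this event.* The initial closure resets the detector. A detection in cell $c$ is followed by recovery inside cell $c-2$ of the next round. In every move below, that recovery cell is closed. The next detection is therefore the first photon in an open bin from cell $c-1$ onward.

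Number the cells relative to $6j$. During a trial of stage $j$, the detections occur in the following cells.

| Previous detection | Photons at $z$ | Round 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $0$ | none in round 1 | $3$ | $3$ | $2$ | $1$ | $0$ |
| $0$ | in round 1, not in round 2 | $0$ | $3$ | $2$ | $1$ | $0$ |
| $0$ | in rounds 1 and 2 | $0$ | $0$ | $-1$ | $-2$ | $-3$ |
| $-3$ | irrelevant | $-3$ | $-3$ | $-1$ | $-2$ | $-3$ |

The cells left open from earlier stages have relative index at most $-9$. The detector is dead throughout them, since it recovers at relative index at least $-5$.

Now return to absolute cell numbers. The first detection is in cell $6$. If stage $j-1$ ends in cell $6j-6$, the detector recovers in cell $6j-8$, and the first round of stage $j$ takes it to cell $6j$. By conditions 2 and 3, it reaches stage $j_*$ in this way and ends that stage in cell $6j_*-3$.

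That cell stays open in all later search rounds, and the two cells before it stay closed. The detections remain there until the hold, when they move to cell $6j_*$. In every hold round, the detector is thus available at the start of cell $6j_*$.

*Frequencies.* Drop the conditioning on the good event. Given $(j_*,u)$, in each hold round the detector is available at the start of cell $6j_*$ with probability at least $1/2$. This event depends only on earlier photons. Independently of it, no photon precedes a given return bin in that cell with probability at least $e^{-b(u+m)-a}$. Epochs are independent and identically distributed, so
$$
\gamma_r(\mathsf Q^{\rm lock};p)\ge\frac T{2T+2}\cdot\frac nK\cdot\frac12\sum_{u=0}^{\ell-m}e^{-b(u+m)-a}.
$$
The first two factors are at least $1/3$ and $1/(10\ell)$. For large $\beta$, the sum is at least $1/(4b)$. By (B.1),
$$
\gamma_r(\mathsf Q^{\rm lock};p)\ge\frac1{240\,b\ell}\ge\frac1{3360\,\zeta}.\qquad∎
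$$

### B.4. Proof of the lower bound in Theorem 4.1

Free-running gives $\mathcal G\ge1$, which suffices when $\mu<e^{-\beta/60}$. Otherwise apply Theorem 4.3 with $m=1$ and $a=\mu$. Place the return in bin $\lfloor\tau/\Delta\rfloor$, with scalar information supported on that bin. At every delay, the loss ratio is at least $\beta/(3696\log(1/\mu))$. ∎
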